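# One Identity, Two Comparisons: A Short Proof That Information Is Not Implementation

Claude

*Autonomous unpublished manuscript*

## Abstract

For flow matching with data and noise on one sphere, Chen and Zhou (2026) proved that adding a network's output to the exact radial dynamics is costly at low output rank, whereas projecting the output is free on low-rank data. They also showed that a scalar skip connection is close to the exact compensation, both in radial information and in cost. We give a shorter proof of the whole theorem, with the same hypotheses and constants. The rank bounds come from counting directions in which the output is constant. Both comparisons come from one identity for the exact radial coefficient. Pairing the times $t$ and $1-t$ then reduces the comparison of costs to the AM–GM inequality for two numbers. The Eckart–Young theorem, truncation in time and the change to geodesic time are not needed. The comparison of costs extends from uniform time weights to all symmetric ones.

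## 1 Introduction

A flow model on normalised latents need not learn all of its velocity field. When a data token and its noise have the same norm, the radial velocity on the chord between them is a function of the noisy token, so it can be supplied analytically. The network's output can then be added to this known part, or projected onto the tangent space first.

The central result of Chen and Zhou (2026) is their Theorem 2, "Same information, different tasks". It shows that the choice matters. On data in an $r$-dimensional subspace of $\mathbb R^n$, a projected output of rank $d\ge r$ makes no error, while an added output pays in at least $n-d-r$ directions. Under the velocity loss the price per direction lies between $\frac\pi4$ and $\frac\pi4\frac n{n-1}$, and a scalar skip connection pays $\frac\pi4$.

Their proof, the only earlier one we know, has two heavier steps. The rank bounds go through a weighted Eckart–Young lemma. This needs a truncation, because the total weight is infinite for the velocity loss. The price per direction is computed by converting chord time to geodesic time, using a separate trigonometric lemma, and then integrating along a great circle. We remove both steps.

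**Contributions.**

1. *Rank bounds by counting.* One argument at a fixed time covers the exact compensation and the scalar skip, for any time weights (Proposition 1).
2. *Both comparisons from one identity.* The two coefficients differ by a term governed by a single scalar $w$. Two immediate lower bounds on its denominator give the constants $\frac n{n-1}$ and $\frac4{n+1}$ (Proposition 2 and Appendix A.4).
3. *Other time weights.* The comparison of costs holds before averaging over time, so it is not tied to the uniform distribution (Corollary 3).

## 2 Setting: the chord and its radial coefficient

We use the model of Chen and Zhou (2026). Let $n\ge2$. A clean grid has an arbitrary law, with every token on the sphere of radius $\sqrt n$ in $\mathbb R^n$. An independent noise grid has every token uniform on that sphere. Write $x$ and $\varepsilon$ for the tokens at an independent, uniformly drawn position $i$. At time $t\in(0,1)$ the noisy grid $Z$ has the token

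$$z=(1-t)x+t\varepsilon$$

at that position. The denoiser is $D=\mathbb E[x\mid Z,i]$, and the Bayes velocity is $m^*=(z-D)/t$. The symbol $\mathbb E$ denotes expectation at fixed $t$, and identities between random variables hold almost surely. In particular $z\ne0$, and we set $P_T=I-zz^\top/|z|^2$.

Expanding $|z-(1-t)x|^2=t^2n$ gives

$$z^\top x=h_D:=\frac{|z|^2+(1-2t)n}{2(1-t)}.$$

The right side is a function of $z$, so $z^\top D=h_D$ as well. Therefore

$$D=c_tz+P_TD,\qquad c_t:=\frac{z^\top x}{|z|^2}=\frac{h_D}{|z|^2},\tag{1}$$

and the radial component of $m^*$ is $(1-c_t)z/t$. Chen and Zhou write $c_{\rm ex}$ for $c_t$ and $L^\dagger h_m$ for this component. The scalar skip uses instead the deterministic coefficient

$$\bar c_t=\frac{1-t}{\nu_t},\qquad \nu_t=(1-t)^2+t^2 .$$

Finally, let $s=x^\top\varepsilon/n$ be the cosine of the angle between the endpoints. It does not depend on $t$.

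## 3 Formulations and their errors

Each formulation turns a network output $f$ into a denoiser $\widehat D$, and hence into a field $\widehat m=(z-\widehat D)/t$. The last column below follows from (1).

| Formulation | $\widehat D$ | $\widehat D-D$ |
|---|---|---|
| (E) exact compensation | $c_tz+f$ | $f-P_TD$ |
| (P) projection | $c_tz+P_Tf$ | $P_T(f-D)$ |
| (S) scalar offload | $\bar c_tz+f$ | $f-(D-\bar c_tz)$ |
| (C) clean-data prediction | $f$ | $f-D$ |

The *target* of a formulation is the set of measurable outputs that minimise its error.

The class $\mathcal F_d$ consists of the outputs $f=Wh_i(Z,t)+\mu_0$. Here $W\in\mathbb R^{n\times d}$ and $\mu_0\in\mathbb R^n$ are fixed, and the $h_i$ are arbitrary measurable functions. Given a distribution of $t$ and weights $q_t\ge0$, the *reducible error* is

$$\mathcal E_d=\inf_{f\in\mathcal F_d}\mathbb E_t\big[q_t\,\mathbb E|\widehat m-m^*|^2\big]=\inf_{f\in\mathcal F_d}\mathbb E_t\big[q_t\,t^{-2}\,\mathbb E|\widehat D-D|^2\big].$$

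We allow infinite values, with $0\cdot\infty=0$. The costs per direction are

$$e_{\rm ex}(t)=\frac n{n-1}\,\mathbb E\big[(1-s^2)c_t^2\big],\qquad e_{\rm E}=\mathbb E_t[q_te_{\rm ex}(t)],\qquad e_{\rm S}=\mathbb E_t[q_t\bar c_t^{\,2}].$$

For $t\ne\frac12$, the radial error of the scalar offload relative to the exact radial component is

$$\eta_t^{\rm rad}=\frac{\mathbb E\,|(c_t-\bar c_t)z/t|^2}{\mathbb E\,|(1-c_t)z/t|^2}.$$

## 4 The theorem: one compensation, two costs

**Theorem 1** (Chen and Zhou, 2026, Theorem 2). *In statements that mention $S$, assume that $x$ lies in an $r$-dimensional linear subspace $S$. Its mean is arbitrary.*

**(a) Targets.** *The target of* (E) *is the single point $f_{\rm E}^*=P_TD$. The target of* (P) *is $\{f:P_Tf=P_TD\}$, which contains $D$. We have $D\in S$ and*

$$P_{S^\perp}f_{\rm E}^*=-t\,c_tP_{S^\perp}\varepsilon .$$

*This vector has mean zero and covariance $t^2e_{\rm ex}(t)I_{n-r}$, and $e_{\rm ex}(t)>0$ for $0<t<1$.*

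**(b) Errors.** *For all data on the sphere, all $d$ and all time weights, $\mathcal E_d({\rm P})\le\mathcal E_d({\rm E})$. For data in $S$,*

$$\mathcal E_d({\rm E})\ge(n-d-r)_+\,e_{\rm E},\qquad\text{and}\qquad \mathcal E_d({\rm P})=\mathcal E_d({\rm C})=0\ \text{ if } d\ge r .$$

*Hence $\mathcal E_d({\rm P})<\mathcal E_d({\rm E})$ if $r\le d<n-r$ and $q_t>0$ on a set of positive measure.*

**(c) The scalar offload.** *At $t=\frac12$ we have $\bar c_t=1$ and $h_D=|z|^2$, so $c_tz=\bar c_tz=z$. At this time $\widehat D_{\rm S}=\widehat D_{\rm E}=z+f$ and $\widehat D_{\rm P}=z+P_Tf$. For $t\ne\frac12$ and $n>3$,*

$$\eta_t^{\rm rad}\le\frac4{n+1},\qquad\text{and}\qquad\lim_{t\to1/2}\eta_t^{\rm rad}=\frac4{n+1}.$$

*The target of* (S) *is the single point $f_{\rm S}^*=D-\bar c_tz$. For data in $S$, the vector $P_{S^\perp}f_{\rm S}^*=-t\,\bar c_tP_{S^\perp}\varepsilon$ has covariance $t^2\bar c_t^{\,2}I_{n-r}$, and*

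$$\mathcal E_d({\rm S})\ge(n-d-r)_+\,e_{\rm S}.$$

*If $q_t=1$ and $t$ is uniform, then $e_{\rm S}=\frac\pi4$ and $\frac\pi4\le e_{\rm E}\le\frac\pi4\frac n{n-1}$.*

The proof rests on the next two propositions. All proofs are in Appendix A.

### 4.1 Directions in which the output is constant

Formulations (E) and (S) both have the form $\widehat D=k_tz+f$, and we treat them together.

**Proposition 1** (Cost of a skip). *Let $x\in S$, with $\dim S=r$. Let $k_t$ be a measurable function of $(t,s)$ that is bounded at each fixed $t$, and put $e_k(t)=\frac n{n-1}\mathbb E[(1-s^2)k_t^2]$.*

(a) *The vector $P_{S^\perp}(D-k_tz)$ equals $-t\,k_tP_{S^\perp}\varepsilon$. It has mean zero and covariance $t^2e_k(t)I_{n-r}$.*

(b) *The formulation $\widehat D=k_tz+f$ has $\mathcal E_d\ge(n-d-r)_+\,\mathbb E_t[q_te_k(t)]$.*

The reason for (b) is that at least $n-d-r$ directions are orthogonal to both the data and the columns of $W$. In each of them the network predicts a centred variable by a constant.

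### 4.2 Pairing $t$ with $1-t$

Put $u=2t-1$. Since $|z|^2=n\big(\nu_t+2t(1-t)s\big)$, we can write

$$\ell:=\frac{|z|^2}n=\frac{1+s}2+u^2\,\frac{1-s}2,\qquad\text{and we set}\qquad w:=\frac{us}{\ell}.\tag{2}$$

**Proposition 2** (Exact and scalar coefficients). *For $0<t<1$ and $-1<s<1$:*

(a) $\nu_tc_t=1-t+tw$.

(b) $1-s^2\ \le\ (1-s^2)\,\nu_t\,(c_t^2+c_{1-t}^2)\ \le\ 1$.

The scalar coefficient is what remains of (a) when $w$ is dropped. Part (b) follows by applying AM–GM to the two terms of $\ell$, and it gives the factor $\frac n{n-1}$. Discarding the second term of $\ell$ gives the bound $\frac4{n+1}$.

Since (b) holds at each time, it also covers other weightings.

**Corollary 3** (Symmetric weights). *If the distribution of $t$, weighted by $q_t$, is invariant under $t\mapsto1-t$, then*

$$e_{\rm S}\le e_{\rm E}\le\frac n{n-1}\,e_{\rm S}.$$

This includes logit-normal time sampling with location zero and unit weights.

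## 5 Related work

**The original proof.** The model and Theorem 1 are due to Chen and Zhou (2026). We keep their variable $s$, their conditional moments of the noise, and their arguments for $\mathcal E_d({\rm P})\le\mathcal E_d({\rm E})$ and for zero error when $d\ge r$. Our radial estimate is a rearrangement of theirs and ends with the same moment $1/(n-3)$. All of these steps are proved again below.

**Rank and width bounds.** Zheng et al. (2025, Theorem 1) bound the loss of a narrow network by an eigenvalue tail. The observation that the output is constant outside the range of the head is also used for a width floor in arXiv:2612.34467 (Section 8.1). Kim (2026) and Kang et al. (2026) count lost noise directions for an input bottleneck with Gaussian noise, the latter allowing a scalar skip. Proposition 1 applies this kind of count to a skip that depends on the state.

**The Kantorovich inequality.** If $G$ is positive definite with extreme eigenvalues $a$ and $b$, then

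$$|y|^4\le(y^\top Gy)(y^\top G^{-1}y)\le\frac{(a+b)^2}{4ab}\,|y|^4$$

(see Newman, 1960, and Pták, 1995, for a proof by AM–GM). Proposition 2(b) is the case $G=\left(\begin{smallmatrix}1&s\\ s&1\end{smallmatrix}\right)$ and $y=G^{1/2}(1-t,\,t)^\top$. The inequality itself is therefore classical, and our step is to see that pairing the times produces it. We prove the case we need directly.

**Formulations.** The scalar skip follows the preconditioning of Karras et al. (2022). Li and He (2025) argue for clean-data prediction on low-dimensional data, and Kumar and Patel (2026) use tangent projection on spherical latents.

## 6 Discussion

The two proofs differ as follows.

| Step | Chen and Zhou (2026) | This paper |
|---|---|---|
| Rank bounds | Weighted Eckart–Young lemma (their Lemma B.1) | Intersection of two subspaces |
| Infinite total weight | Truncation and a limit | No separate argument |
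| Bounds on $e_{\rm E}$ | Geodesic time and its Jacobian (their Lemma C.1), a trigonometric integral, symmetrisation of the angle | A sum of two squares and AM–GM |
| Time integrals evaluated | One for $e_{\rm S}$ and one for $e_{\rm E}$ | Only $\int_0^1dt/\nu_t=\pi/2$ |

The longer route has one by-product that ours does not: the formula $e_{\rm E}=\frac\pi4\frac n{n-1}\mathbb E\sqrt{1-s^2}$ for uniform weights. It is not part of the theorem.

Symmetry cannot simply be dropped from Corollary 3. As $t\to1$, we have $\bar c_t\to0$, while $e_{\rm ex}(t)\to\frac n{n-1}\mathbb E[s^2(1-s^2)]>0$. Weights concentrated near the noise end therefore make $e_{\rm E}/e_{\rm S}$ arbitrarily large.

## 7 Conclusion

An added output is costly because it is constant in directions where its target varies. The exact and scalar compensations have nearly the same cost because their difference cancels to first order between the times $t$ and $1-t$. Together with two moments of one coordinate on the sphere, these facts give the theorem and its constants.

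## Appendix A Proofs

### A.1 The angle between the endpoints

By rotation invariance of the noise, $s$ has the law of $g_1/|g|$ for a standard Gaussian vector $g\in\mathbb R^n$, whatever the data. Thus $s$ is symmetric, has no atoms, and satisfies $\mathbb Es^2=1/n$. For $n>3$, symmetry and the standard moment $\mathbb E[1/\chi^2_m]=1/(m-2)$ give

$$\mathbb E\frac{s^2}{1+s}=\mathbb E\frac{s^2}{1-s^2}=\mathbb E\frac{g_1^2}{g_2^2+\dots+g_n^2}=\frac1{n-3}.\tag{3}$$

### A.2 Cost of a skip

*Proof of Proposition 1.* (a) The denoiser is a conditional average of points of $S$, so $D\in S$. Also $P_{S^\perp}z=tP_{S^\perp}\varepsilon$, which gives the formula.

Write $\varepsilon=sx+\sqrt{n(1-s^2)}\,\xi$. Given $(x,s)$, the vector $\xi$ is uniform on the unit sphere of $x^\perp$. It therefore has conditional mean zero and conditional covariance $P_{x^\perp}/(n-1)$. Since $S^\perp\subseteq x^\perp$, the vector $P_{S^\perp}\varepsilon$ has conditional mean zero and conditional covariance $\frac n{n-1}(1-s^2)I_{n-r}$. Multiply this vector by $-tk_t$ and average over $(x,s)$.

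(b) Fix $f=Wh_i+\mu_0$. The space $S^\perp\cap(\operatorname{ran}W)^\perp$ contains $(n-d-r)_+$ orthonormal vectors. For each such vector $\omega$ we have $\omega^\top f=\omega^\top\mu_0$, so (a) gives

$$\mathbb E\big(\omega^\top(\widehat D-D)\big)^2=\mathbb E\big(\omega^\top\mu_0+tk_t\,\omega^\top\varepsilon\big)^2=(\omega^\top\mu_0)^2+t^2e_k(t)\ \ge\ t^2e_k(t).$$

Sum over these vectors, multiply by $q_tt^{-2}$ and average over $t$. All terms are nonnegative, so no integrability in $t$ is needed. ∎

### A.3 Exact and scalar coefficients

*Proof of Proposition 2.* (a) We have $c_t=(1-t+ts)/\ell$ and $\ell=\nu_t+2t(1-t)s$. Hence

$$\nu_t(1-t+ts)-(1-t)\ell=ts\big(\nu_t-2(1-t)^2\big)=tsu .$$

Divide by $\ell$.

(b) Replacing $t$ by $1-t$ fixes $\nu_t$ and $\ell$ and changes the sign of $w$. So

$$\nu_tc_t=(1-t)+tw,\qquad \nu_tc_{1-t}=t-(1-t)w .$$

When we square and add, the cross terms cancel, leaving

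$$\nu_t\,(c_t^2+c_{1-t}^2)=1+w^2 .$$

AM–GM in (2) gives $\ell\ge|u|\sqrt{1-s^2}$, and so $0\le(1-s^2)w^2\le s^2$. Add $1-s^2$ throughout. ∎

### A.4 The theorem

*Proof of Theorem 1 and Corollary 3.*

**Targets and rank bounds.** The targets of (E), (P) and (S) are the outputs for which the last column of the table in Section 3 vanishes.

At $t=\frac12$ we have $w=0$, so $c_t=\bar c_t=1$ and $h_D=|z|^2$. This proves the claims about that time. At any other time $\ell\ge u^2>0$, so $c_t$ is a bounded function of $s$.

We may therefore apply Proposition 1 with $k_t=c_t$ and with $k_t=\bar c_t$. The first choice gives $e_k=e_{\rm ex}$. The second gives $e_k=\bar c_t^{\,2}$, because $\mathbb Es^2=1/n$. This proves the statements about components in $S^\perp$, and the lower bounds on $\mathcal E_d({\rm E})$ and $\mathcal E_d({\rm S})$. Moreover $e_{\rm ex}(t)>0$, since $(1-s^2)c_t^2$ vanishes for only finitely many values of $s$, and $s$ has no atoms.

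For any $f$ and any data, the error vector of (P) is $P_T$ applied to that of (E). Hence $\mathcal E_d({\rm P})\le\mathcal E_d({\rm E})$. If $x\in S$ and $d\ge r$, then $D$ takes values in $S$ and so belongs to $\mathcal F_d$. The output $f=D$ has zero error under both (P) and (C). The strict inequality in (b) follows, because its hypotheses give $n-d-r>0$ and $e_{\rm E}>0$.

**Comparison of costs.** We have $\bar c_t^{\,2}+\bar c_{1-t}^{\,2}=1/\nu_t$. Take expectations in Proposition 2(b), multiply by $\frac n{(n-1)\nu_t}$ and use $\mathbb Es^2=1/n$:

$$\bar c_t^{\,2}+\bar c_{1-t}^{\,2}\ \le\ e_{\rm ex}(t)+e_{\rm ex}(1-t)\ \le\ \frac n{n-1}\big(\bar c_t^{\,2}+\bar c_{1-t}^{\,2}\big).$$

Averaging with symmetric weights gives $e_{\rm S}\le e_{\rm E}\le\frac n{n-1}e_{\rm S}$, which is Corollary 3. For $q_t=1$ and uniform $t$,

$$2e_{\rm S}=\int_0^1\frac{dt}{\nu_t}=\int_{-1}^1\frac{du}{1+u^2}=\frac\pi2 .$$

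**Radial error.** Let $u\ne0$ and $n>3$. By Proposition 2(a) and $\nu_t-(1-t)=tu$,

$$\frac{c_t-\bar c_t}t=\frac w{\nu_t},\qquad\frac{1-c_t}t=\frac{u-w}{\nu_t}.$$

Put $J=\mathbb E[s^2/\ell]$. Since $|z|^2=n\ell$, $\mathbb E\ell=\nu_t$ and $\mathbb Es=0$,

$$\eta_t^{\rm rad}=\frac{\mathbb E[w^2\ell]}{\mathbb E[(u-w)^2\ell]}=\frac{\mathbb E[s^2/\ell]}{\mathbb E[\ell-2s+s^2/\ell]}=\frac J{\nu_t+J}.$$

As $|u|$ decreases to $0$, $\nu_t$ decreases to $\frac12$, and by (2), $\ell$ decreases to $(1+s)/2$. By monotone convergence and (3), $J$ increases to $2/(n-3)$. Therefore $\eta_t^{\rm rad}$ increases to

$$\frac{2/(n-3)}{1/2+2/(n-3)}=\frac4{n+1},$$

which proves both the bound and the limit. ∎
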